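# The Limits of Cutoff Search in School Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $m$ schools and $K$ priority classes, a stable assignment of maximum match quality can be found by solving one minimum-cost flow problem for each of $(K+1)^m$ cutoff profiles. We show that, under the Strong Exponential Time Hypothesis, the base $K+1$ is optimal for every $K$. This holds even if all schools share the same priorities and only a positive approximation ratio is required. When match quality is aligned with preferences, as in minimizing average rank, $K^m$ flow problems suffice, and for $K\ge2$ the base $K$ is optimal under the same hypothesis. Without any complexity assumption, we construct problems with school-specific priorities in which every linear program describing the stable assignments needs $(K+1-\varepsilon)^m$ inequalities.

## 1 Introduction

School districts usually sort applicants into a few priority classes. Such coarse priorities leave many stable assignments, and a district can use this freedom to shorten bus rides, raise test scores, or give more students their top choices.

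Abdulkadiroğlu, Dur and Grigoryan (2024), henceforth ADG, model these goals as maximizing aggregate match quality over stable assignments. They show that the problem becomes a minimum-cost flow problem once the admission cutoffs are fixed. A school's cutoff is one of the $K$ priority classes, or $K+1$ if the school has an empty seat. With $m$ schools, searching $(K+1)^m$ cutoff profiles therefore finds the optimum. ADG also develop pruning and sampling procedures that shorten this search considerably in simulations.

We ask how much of the search can be avoided in the worst case. NP-hardness says little about this. With four priority classes, it leaves open whether $5^m$ could be replaced by $2^m$ or $1.1^m$. We determine the best base for every $K$, assuming the Strong Exponential Time Hypothesis (SETH).

Our main result is that the base $K+1$ cannot be lowered. No algorithm with a smaller base can even distinguish problems in which almost every student can be well matched from problems in which no student can. This remains true under **common priorities**, where each student belongs to the same class at every school.

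Common priorities are the difficult case. A student of class $p$ is affected only by whether each cutoff is below, equal to, or above $p$. Given the cutoffs, different classes interact only through the numbers of seats they occupy. One might therefore hope to process the classes one at a time, with a base that does not grow with $K$. We show that seat counts carry enough information to rule this out. Our construction uses a code designed for write-once memories to record many clauses of a formula in the vacancies of a few schools.

The search can be improved for an important class of objectives. If match quality never increases as a student moves down her list, then $K^m$ flow problems suffice. This covers minimizing average rank and maximizing the number of assigned students. Under SETH, the base $K$ is optimal for both objectives whenever $K\ge2$.

The preference lists in these lower bounds have constant length, but the constant grows as the base approaches its limit. Under a hypothesis on Max-3-SAT, and with school-specific priorities, we also obtain bounds for short lists. For example, with four classes and twelve choices the base is at least $4.75$.

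Our last result needs no complexity assumption. ADG cover the stable assignments by $(K+1)^m$ sets, each described by a small linear program. With school-specific priorities, no such cover achieves a smaller base, whether or not it uses cutoffs.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives the lower bounds for general match quality. Section 5 turns to particular policy objectives, and Section 6 lists open questions. The constructions and proofs are in the Appendix.

## 2 Related Literature

Optimizing over stable matchings with ties is NP-hard (Manlove et al., 2002), even under common priorities (Irving et al., 2008). ADG deduce that match quality optimization is NP-hard for aligned objectives with common priorities, and that the general problem has no polynomial-time approximation unless P = NP. Our Propositions 5 and 1 give counterparts of these two statements with the optimal base.

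The closest earlier lower bound is due to Boehmer and Heeger (2020). They prove that, with ties, deciding whether a stable matching can assign every resident is W[1]-hard when parameterized by the number of hospitals. They also give a polynomial-time algorithm for any fixed number of hospitals. For fixed $K$, ADG's algorithm is already fixed-parameter tractable, so W[1]-hardness does not address our question. We know of no earlier result that determines the base for any $K$.

Miyazaki and Tamaki (2026) find a maximum stable one-to-one matching with arbitrary ties in time $O^*(22.74^n)$, where $n$ is the number of agents on each side. By Proposition 5, under SETH no absolute constant can play this role in terms of the number of schools once schools have many seats.

We borrow several tools. Encoding groups of Boolean variables in a larger alphabet is standard in tight lower bounds (Lokshtanov et al., 2018), as is using sets of a fixed size to simulate negation (Cygan et al., 2016). Lemma 2 is a version of the linear write-once code of Rivest and Shamir (1982). Lemma 3 draws on the correspondence between orderings and vertices of a polymatroid (Edmonds, 1970). The new step is to combine them so that Hall's condition on a few schools tests many clauses across priority classes.

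Proposition 3 uses a large-alphabet version of the counting argument of Kaibel and Weltge (2015), which builds on Yannakakis (1991) and Fiorini et al. (2015). The underlying matrix is related to lopsided set disjointness (Pătraşcu, 2011). Proposition 4 combines ADG's admissible schools with the vacancy-filling argument for envy-free matchings (Wu and Roth, 2018).

## 3 The Problem

Write $[k]=\{1,\dots,k\}$. There is a set $S$ of $n$ students and a set $C$ of $m$ schools. School $c$ has $\kappa_c$ seats, and there are at least $n$ seats in total. Student $s$ has a strict preference $P_s$ over schools. She has a priority $\rho_{sc}\in[K]$ and an integer match quality $q(s,c)$ at each school $c$. Smaller priority numbers are better.

Priorities are **common** if $\rho_{sc}$ does not depend on $c$. A student with priority $p$ at every school is of **class** $p$. Match quality is **aligned** if $c\,P_s\,c'$ implies $q(s,c)\ge q(s,c')$.

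An **assignment** $\mu$ gives each student $s$ a school $\mu(s)$ and respects capacities. A pair $(s,c)$ **blocks** $\mu$ if $c\,P_s\,\mu(s)$ and $c$ has an empty seat or a student of strictly worse priority than $s$. An assignment is **stable** if no pair blocks it. We write $\mathrm{OPT}$ for the maximum of $\sum_s q(s,\mu(s))$ over stable assignments.

The **cutoff** $\rho_c(\mu)$ is the largest priority number among the students at $c$ if $c$ is full, and $K+1$ otherwise. The following standard fact restates the definition of stability.

**Observation 1.** *An assignment $\mu$ is stable if and only if $\rho_c(\mu)\le\rho_{sc}$ whenever $c\,P_s\,\mu(s)$.*

Following ADG, call $c$ **admissible** for $s$ at a vector $r\in[K+1]^C$ if $\rho_{sc}\le r_c$, and $r_{c'}\le\rho_{sc'}$ for every $c'$ that $s$ prefers to $c$.

Each problem we construct contains an **outside option** $o$, a school with more than $n$ seats. A student's **list** consists of the schools she prefers to $o$. Since $o$ is never full, a stable assignment places each student at a listed school or at $o$. We therefore specify only the lists. A problem is **$L$-bounded** if every list has at most $L$ schools and $n\le Lm$.

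We use two hypotheses from complexity theory.

- **SETH** (Impagliazzo and Paturi, 2001). For every $\theta>0$ there are integers $k$ and $\Delta$ such that satisfiability of $k$-CNF formulas with $N$ variables and at most $\Delta N$ clauses cannot be decided in time $O(2^{(1-\theta)N})$. This form is equivalent to the usual one by the sparsification lemma (Impagliazzo et al., 2001).
- **Max-3-SAT hypothesis** (see Esmer et al., 2024). For no $\theta>0$ can the maximum number of simultaneously satisfiable clauses of a 3-CNF formula be computed in time $2^{(1-\theta)N}\mathrm{poly}(N)$.

## 4 Lower Bounds for Match Quality Optimization

### 4.1 Common Priorities

**Proposition 1.** *Assume SETH. For every $K\ge1$ and $\varepsilon,\eta\in(0,1)$ there is a constant $L$ such that no algorithm with running time $(K+1-\varepsilon)^m\,2^{o(n+m)}$ distinguishes between*
$$\mathrm{OPT}\ge(1-\eta)n\qquad\text{and}\qquad\mathrm{OPT}=0.$$
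*This holds on $L$-bounded problems with $K$ classes, common priorities, and match qualities in $\{0,1\}$.*

The proof stores a truth assignment in the cutoffs. To obtain the exact base, each school must store almost $\log_2(K+1)$ bits, and few schools can be spent on anything else. In particular, we cannot afford one school per clause.

Instead, many clauses share a small register of schools. Each priority class takes seats in its own part of the register, and the remaining vacancies rank the register's schools. Successive initial segments of this ranking encode what each class sees of successive batches of clauses. A fixed population of further students can fill the vacancies exactly when no initial segment encodes a violated clause.

Proposition 1 limits three natural ways of speeding up the search.

- *Approximation.* No algorithm with the stated running time always returns a stable assignment with a positive approximation ratio.
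- *Pruning.* ADG bound the stable cutoffs in polynomial time. In our construction, one designated school is full in some stable assignment if and only if the formula is satisfiable. Computing the smallest stable cutoff of even one school is thus subject to the same lower bound.
- *Sampling.* Suppose SETH also holds for randomized algorithms. Then no polynomial-time randomized procedure, including ADG's random-cutoff algorithm, finds an optimum with probability at least $(K+1-\varepsilon)^{-m}$ on every problem. Otherwise, repeating it would contradict the proposition.

### 4.2 Short Preference Lists

The constant $L$ in Proposition 1 is very large. The next result applies to lists of realistic length.

**Proposition 2.** *Assume the Max-3-SAT hypothesis. Fix $K,j\ge1$ and $\varepsilon\in(0,1)$, and let*
$$\gamma=2^{\lfloor j\log_2(K+1)\rfloor/j}.$$
*With $K$ classes and school-specific priorities, $\mathrm{OPT}$ cannot be computed in time $(\gamma-\varepsilon)^m\,\mathrm{poly}(n,m)$, even if lists have at most $3j$ schools and match qualities are polynomially bounded.*

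If $K+1$ is a power of two, lists of three schools already force the full base $K+1$. For the four classes in ADG's simulations, lists of twelve schools force a base of at least $2^{9/4}>4.75$, against the upper bound of $5$.

### 4.3 Linear Programming Formulations

Identify each assignment with its incidence vector in $\{0,1\}^{S\times C}$. The **stable polytope** is the convex hull of the stable assignments. Its **extension complexity** is the least number of inequalities in a linear system that projects onto it. Auxiliary variables and equations are free, and the system may depend on everything except $q$.

The convex hull of $M$ polytopes of extension complexity at most $\sigma$ has extension complexity at most $M(\sigma+1)$ (Balas, 1979). ADG's flow formulation therefore gives an upper bound of $O(nm(K+1)^m)$.

**Proposition 3.** *For every $K\ge1$ and $\varepsilon\in(0,1)$ there is a constant $L$ with the following property. For arbitrarily large $m$, some problem with $K$ classes, school-specific priorities, lists of at most $L$ schools, and at most $Lm^2$ students has a stable polytope of extension complexity at least $(K+1-\varepsilon)^m$.*

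Suppose that the stable assignments of such a problem are covered by $M$ polytopes inside the stable polytope, each described by $\sigma$ inequalities. Then $M(\sigma+1)\ge(K+1-\varepsilon)^m$. In particular, a polynomial-size mixed-binary formulation for all problems with $K$ classes needs $(1-o(1))\,m\log_2(K+1)$ binary variables. This is the number of bits in a cutoff profile.

## 5 Policy Objectives

### 5.1 Travel Distance and Student Achievement

The problems behind Proposition 1 have a simple objective. There are two large groups of students, and each group has quality $1$ at one school. All other qualities are $0$. This is a special case of ADG's linear model of test scores, with two binary covariates.

The same problems can be placed on three points of a line so that the minimum total travel distance is either $0$ or at least $(1-\eta)n$ (Appendix C.1). Under SETH, the optimal base for both applications is therefore $K+1$.

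### 5.2 Objectives Aligned with Preferences

ADG's third application minimizes average rank. This objective is aligned, as are the number of first choices and the number of students at listed schools. For such objectives there is no need to guess which schools are full.

**Proposition 4.** *If match quality is aligned, an optimal stable assignment can be found by solving $K^m$ minimum-cost flow problems of polynomial size.*

The reason is that a wanted empty seat can always be filled without creating justified envy or lowering match quality. For $K=1$ this gives polynomial time. For larger $K$, the next result shows that the base cannot be lowered further.

**Proposition 5.** *Assume SETH. For every $K\ge2$ and $\varepsilon,\eta\in(0,1)$ there is a constant $L$ such that neither of the following can be done in time $(K-\varepsilon)^m\,2^{o(n+m)}$ on $L$-bounded problems with $K$ classes.*

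*(a) Decide whether some stable assignment fills every school other than $o$, when priorities are common.*

*(b) Distinguish between the following cases, when all schools but one have the same priorities:*

- *some stable assignment gives at least $(1-\eta)n$ students their first choice and has average rank at most $1+\eta$;*
- *every stable assignment gives at most $\eta n$ students their first choice, and so has average rank at least $2-\eta$.*

## 6 Discussion

Under SETH, the best base for match quality optimization is $K+1$ in general and $K$ for aligned objectives. These are worst-case statements. They are consistent with ADG's favorable simulations, but they show that any guarantee of a smaller base must use structure beyond coarse or common priorities.

Two questions remain open. First, we do not know whether SETH forces the base $K+1$ for lists whose length is an absolute constant. Second, Proposition 3 uses school-specific priorities, and we do not know whether it holds under common priorities.

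## A Building Blocks

### A.1 Schools with Adjustable Cutoffs

Define the **tightness** of $r\in[K+1]^\ell$ by
$$\|r\|=\sum_{c}(K+1-r_c)=\sum_{p=1}^K|\{c:r_c\le p\}|.$$

A **block** has integer parameters $\ell$, $w$ and $B$, with $0\le w<K\ell$. It contains $\ell$ **main schools** with $(K+1)B$ seats each, and a **hub** with $(K\ell-w)B$ seats. For each main school $c$, it contains

- $KB$ **movers** of class $1$, who list the hub and then $c$;
- $B$ **locals** of each class $p\in[K]$, who list only $c$.

No other student lists the hub. Any other student who lists a main school is a **reader**. We always set $B$ to one more than the number of readers who list a main school of the block.

**Lemma 1.** *(a) In every stable assignment, the cutoff vector $r$ of the block's main schools satisfies $\|r\|\le w$.*

*(b) Let $\|r\|=w$. Suppose that some readers have been placed at main schools, each reader $s$ at a school $c$ with $\rho_{sc}\le r_c$. Then the movers and locals can be placed so that the hub is full, the main schools have cutoffs $r$, and no mover or local belongs to a blocking pair.*

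*Proof.* (a) There are $K\ell B$ movers. If any of them is outside the hub, the hub is full. Hence at most $wB$ movers are at main schools.

A main school with $r_c\le K$ holds $(K+1)B$ students, of whom at most $r_cB$ are locals. It therefore holds at least $(K+1-r_c)B$ movers and readers. Summing over the main schools gives $\|r\|B\le wB+(B-1)$, so $\|r\|\le w$.

(b) Place $(K+1-r_c)B$ of the movers of $c$ at $c$. The remaining $(K\ell-w)B$ movers fill the hub, whose cutoff is then $1$. Let $e_c<B$ be the number of readers at $c$.

If $r_c\le K$, admit all locals of classes below $r_c$ and $B-e_c\ge1$ locals of class $r_c$. The school then holds
$$(K+1-r_c)B+e_c+(r_c-1)B+(B-e_c)=(K+1)B$$
students, and its cutoff is $r_c$.

If $r_c=K+1$, admit all locals. The school then holds $KB+e_c<(K+1)B$ students, and its cutoff is $K+1$.

Send the remaining locals to $o$. Each has class at least the cutoff of her school, so none of them blocks. The movers do not block because the hub has cutoff $1$. □

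### A.2 A Write-Once Code

**Lemma 2.** *Let $g=4h+1$. For any $y_1,\dots,y_h\in\mathbb Z_g$ there is an ordering $v_1,\dots,v_g$ of $\mathbb Z_g$ such that $v_1+\dots+v_{2j}=y_j$ for every $j\in[h]$.*

*Proof.* Put $y_0=0$. At step $j$ we need two distinct unused elements $v$ and $y_j-y_{j-1}-v$. The $2(j-1)$ used elements exclude at most $4(j-1)$ values of $v$. Since $g$ is odd, distinctness excludes at most one more. As $4j-3<g$, a choice remains. After step $h$, append the unused elements in any order. □

### A.3 Testing the Prefixes of an Ordering

Let $R$ be a set of $G$ schools, and put $d_i=2^{2G-i}$ for $i\in[G]$. A **prefix** of an ordering $c_1,\dots,c_G$ of $R$ is a set $\{c_1,\dots,c_i\}$.

**Lemma 3.** *Let $\mathcal B$ be any family of nonempty proper subsets of $R$. There is a population of $\sum_i d_i<4^G$ students, called checkers, who list only schools in $R$ and have the following property. For every ordering $c_1,\dots,c_G$ of $R$, the checkers can be placed at listed schools with at least $d_i$ of them at each $c_i$ if and only if no prefix belongs to $\mathcal B$.*

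*Proof.* For $U\subseteq R$, let $\chi(U)=1$ if $R\setminus U\in\mathcal B$, and $\chi(U)=0$ otherwise. Then $\chi(\emptyset)=\chi(R)=0$. Define
$$\hat\chi(D)=\sum_{U\subseteq D}(-1)^{|D\setminus U|}\chi(U).$$
We have $|\hat\chi(D)|\le2^G$, and Möbius inversion gives $\sum_{D\subseteq U}\hat\chi(D)=\chi(U)$.

For each nonempty $D\subseteq R$, create $2^G+\hat\chi(D)$ checkers who list the schools of $D$ in any order. The number of checkers who list some school of a set $T\subseteq R$ is
$$f(T)=2^G\big(2^G-2^{G-|T|}\big)+\chi(R)-\chi(R\setminus T)=d_1+\dots+d_{|T|}-\mathbf 1[T\in\mathcal B].$$
In particular, there are $f(R)=\sum_i d_i$ checkers.

By Hall's theorem, the required placement exists if and only if $\sum_{i:c_i\in T}d_i\le f(T)$ for every $T$. The $d_i$ are strictly decreasing integers. Hence the left side equals $d_1+\dots+d_{|T|}$ when $T$ is a prefix, and is smaller by at least $1$ for every other nonempty $T$. The inequality therefore fails exactly for the prefixes in $\mathcal B$. □

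**Example 1.** Let $R=\{1,2,3\}$ and $\mathcal B=\{\{1\}\}$, so that $(d_1,d_2,d_3)=(32,16,8)$. Nine checkers list $\{2,3\}$, seven list all three schools, and eight list each other nonempty set. Only 31 checkers list school 1. The demands can be met in every ordering except those that put school 1 first.

## B The Reduction

The following lemma is used with $J=K+1$ for Proposition 1 and with $J=K$ for Proposition 5.

**Lemma 4.** *Fix $K\ge1$, $J\in\{K,K+1\}$ with $J\ge2$, $\delta>0$, and positive integers $k,\Delta$. There are a constant $L_0$ and a polynomial-time algorithm that transforms any $k$-CNF formula with $N$ variables and at most $\Delta N$ clauses into an $L_0$-bounded problem with $K$ classes and common priorities. The problem has at most*
$$(1+\delta)\frac{N}{\log_2J}+L_0$$
*schools, including a designated school $z$, and satisfies the following.*

*(a) If the formula is satisfiable, some stable assignment fills $z$. When $J=K$, this assignment fills every school other than $o$.*

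*(b) If some stable assignment fills $z$, the formula is satisfiable.*

*Proof.* We give the construction in three steps and then verify its properties.

**Step 1: Encoding the variables.** For a multiple $\ell$ of $J$, call a vector in $[J]^\ell$ **balanced** if each value occurs $\ell/J$ times. Let $V$ be the set of balanced vectors. Its size is the largest of at most $(\ell+1)^J$ multinomial coefficients that sum to $J^\ell$, so
$$|V|\ge J^\ell/(\ell+1)^J.\tag{1}$$
Put $\beta=\lfloor\log_2|V|\rfloor$. By (1), we can fix $\ell$ so large that $\beta\ge1$ and
$$\frac{\ell+1+5K}{\beta}\le\frac{1+\delta}{\log_2J}.\tag{2}$$
Every balanced vector has tightness $w=\sum_{p=1}^Kp\ell/J<K\ell$.

Create $t=\lceil N/\beta\rceil$ blocks with parameters $\ell$ and $w$. Distribute the variables among them, at most $\beta$ to each block, and fix a surjection $V\to\{0,1\}^\beta$. Each vector $r\in V^t$ of cutoffs for the main schools now encodes a truth assignment, and every truth assignment is encoded.

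Split the clauses into $t$ **batches** of at most $\Delta\beta$ clauses, allowing empty batches. The **scope** of batch $u$ consists of block $u$ and the blocks of the variables in the batch. It has at most $k\Delta\beta+1$ blocks. Set
$$h=2^{\ell(k\Delta\beta+1)},\qquad g=4h+1,\qquad G=Kg.$$
Arrange the batches into $\lceil t/h\rceil$ **groups** of $h$, repeating batches to complete the last group.

**Step 2: The register of a group.** We carry out this step separately for each group. Number its batches $1,\dots,h$. Let $M_j$ be the set of main schools in the scope of batch $j$, and let $M=\bigcup_jM_j$. Since $2^{|M_j|}\le g$, we can fix an injection $\iota_j$ from the subsets of $M_j$ to $\mathbb Z_g$.

The group's **register** is a set $R=[K]\times\mathbb Z_g$ of new schools, called **cells**, with $4^G$ seats each. Cell $(p,v)$ lies in row $p$ and has label $v$.

For $p\in[K]$, a **$p$-pattern** is a set $X\subseteq M$ containing exactly $p\ell/J$ schools from each block represented in $M$. For $r\in V^t$, the set
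$$X_p(r)=\{c\in M:r_c\le p\}$$
is a $p$-pattern.

For each $p$ and each $p$-pattern $X$, fix an ordering $v_1,\dots,v_g$ given by Lemma 2 for the values $y_j=\iota_j(X\cap M_j)$. The **position** of cell $(p,v_i)$ under $X$ is $K(i-1)+p$.

Call $T\subseteq R$ **bad** if, for some $j\in[h]$, both of the following hold:

- $T$ has exactly $2j$ cells in each row;
- there is no $r\in V^t$ that satisfies batch $j$ and for which, in every row $p$, the labels of $T$ sum to $\iota_j(X_p(r)\cap M_j)$.

Bad sets are nonempty and proper, because $0<2j<g$. Add the following students.

- **Readers.** For each $p$, each $p$-pattern $X$, and each cell $c$ in row $p$, let $i$ be the position of $c$ under $X$. Add $4^G-d_i$ students of class $p$ who list the schools of $X$ in any order and then $c$.
- **Checkers.** Add the students given by Lemma 3 for the family of bad sets. They have class $K$.
- **A sentinel.** Add one student of class $K$ who lists all cells of $R$ and then $z$.

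**Step 3: The designated school.** Give $z$ one seat per group, and add the outside option.

**Size.** The number of schools is
$$t(\ell+1)+Kg\lceil t/h\rceil+2\le t(\ell+1+5K)+Kg+2.$$
By (2), this is at most $(1+\delta)N/\log_2J+O(1)$.

Each group has a bounded number of students, with lists of bounded length. The parameters $B$ of the blocks therefore sum to $O(t)$, and there are $O(t)$ students in all. Whether a set is bad depends on a bounded number of blocks, so the construction takes polynomial time. Priorities are common by construction.

**The induced ordering.** Fix $r\in V^t$ and a group. Give each cell in row $p$ its position under $X_p(r)$. These positions form an ordering of $R$, which we say is **induced** by $r$. We claim that
$$\text{the induced ordering has no bad prefix}\iff r\text{ satisfies every batch of the group.}\tag{3}$$

Only a prefix of size $2Kj$ with $j\in[h]$ can be bad. This prefix consists of the first $2j$ cells of every row. By Lemma 2, its labels in row $p$ sum to $\iota_j(X_p(r)\cap M_j)$. Since $\iota_j$ is injective, these $K$ sums determine the sets $X_p(r)\cap M_j$, and hence determine $r$ on $M_j$. Whether batch $j$ is satisfied depends only on these coordinates. The prefix is therefore bad exactly when $r$ violates batch $j$, which proves (3).

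**Part (a).** Let $r\in V^t$ encode a satisfying assignment. In each group, place every class-$p$ reader with pattern $X_p(r)$ at her cell.

Any other class-$p$ reader has a different pattern of the same size. Her pattern therefore contains a school $c$ with $r_c>p$. Place her at the first such school on her list. Lemma 1(b) now completes the blocks with cutoffs $r$.

The cell in position $i$ of the induced ordering has $d_i$ vacancies. By (3) and Lemma 3, the checkers can fill all vacancies. They do so exactly, since their number is $\sum_id_i$. Finally, place the sentinels at $z$, which fills it.

Movers and locals do not block, by Lemma 1(b). A class-$p$ reader prefers to her assignment only main schools with cutoff at most $p$. Checkers and sentinels have class $K$, and the only schools they prefer to their assignments are cells, which are full. The assignment is stable by Observation 1.

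All hubs and cells are full. When $J=K$, the main schools are full as well.

**Part (b).** Consider a stable assignment that fills $z$, and let $r$ be the cutoff vector of its main schools. Every sentinel is at $z$. By Observation 1, every cell is full, and it holds only readers and checkers. A group has fewer than $4^G$ checkers, so every cell holds a reader.

If a class-$p$ reader is at a cell, all schools in her pattern have cutoff at most $p$. Every block lies in some scope. Hence, in every block,
$$|\{c:r_c\le p\}|\ge p\ell/J\qquad\text{for all }p\in[K].$$
The right sides sum to $w$, while the left sides sum to at most $w$ by Lemma 1(a). All these inequalities are therefore equalities, and $r\in V^t$.

The pattern of a class-$p$ reader at a cell is contained in $X_p(r)$ and has the same size, so it equals $X_p(r)$. Consequently, the cell in position $i$ of the induced ordering holds at most $4^G-d_i$ readers, and thus at least $d_i$ checkers. By Lemma 3, no prefix is bad. By (3), $r$ satisfies every batch of every group. □

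## C Proofs of Main Results

We call the problem produced by Lemma 4 the **base problem**, and write $n_0$ for its number of students. When we add students, we enlarge $o$ so that it is never full.

The proofs of Propositions 1 and 5 share the following calculation. Given $J\ge2$ and $\varepsilon\in(0,1)$, define $\delta\in(0,1)$ by $J-\varepsilon=J^{1-\delta}$. Take $k$ and $\Delta$ from SETH with $\theta=\delta^2/2$, and apply Lemma 4. Each proof adds at most two schools and $O(n_0)$ students, and keeps lists bounded. The resulting problem is $L$-bounded for a constant $L$, and
$$(J-\varepsilon)^m\,2^{o(n+m)}\le2^{(1-\delta)(1+\delta)N+o(N)}=O\big(2^{(1-\theta)N}\big).\tag{4}$$
It therefore suffices to show that the task in question decides satisfiability.

### C.1 Proof of Proposition 1

Take $J=K+1$ and $H=\lceil(n_0+1)/\eta\rceil$. Add a school $a$ with $H+1$ seats and a school $b$ with $H$ seats. Add the following students of class $K$:

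- one student $s^*$ with list $(z,a)$;
- $H$ students of type A, with list $(a,b)$;
- $H$ students of type B, with list $(b,a)$.

Students of types A and B have quality $1$ at their second choice. All other qualities are $0$.

Suppose the formula is satisfiable, and take a stable assignment of the base problem that fills $z$. Place $s^*$ and the type B students at $a$, and the type A students at $b$. The schools $z$, $a$ and $b$ are full, so no new student blocks. Hence $\mathrm{OPT}=2H\ge(1-\eta)n$.

Suppose the formula is unsatisfiable, and consider any stable assignment. If $s^*$ were not at $z$, then $z$ would be full. Deleting the new students would leave a stable assignment of the base problem that fills $z$, contrary to Lemma 4(b). So $s^*$ is at $z$.

Next we show that $a$ is not full. Otherwise $a$ would hold $H+1$ of the $2H$ students of types A and B, including one of type B. School $b$ would have an empty seat, and this student would block with $b$.

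It follows that all type A students are at $a$. If a type B student were not at $b$, then $b$ would have an empty seat and she would block. Thus all $2H$ students receive their first choice, and $\mathrm{OPT}=0$. Together with (4), this proves the proposition. □

For travel distance, put $b$ and the type A students at the point $0$. Put $a$, $s^*$ and the type B students at $1$, and everything else at $2$. The minimum total distance is $0$ if the formula is satisfiable and at least $2H$ otherwise.

### C.2 Proof of Proposition 2

Take a 3-CNF formula with $N$ variables. Put $\beta=\lfloor j\log_2(K+1)\rfloor$ and $\ell=j\lceil N/\beta\rceil$. Using a surjection $[K+1]^j\to\{0,1\}^\beta$, let each run of $j$ coordinates of $r\in[K+1]^\ell$ encode up to $\beta$ variables. Let $\Phi(r)$ be the number of satisfied clauses. Each clause depends on at most $3j$ coordinates.

Let $\tau$ range over the subsets of $[\ell]\times[K]$ of size at most $3j$. Put $x_\tau(r)=1$ if $r_c\le p$ for all $(c,p)\in\tau$, and $x_\tau(r)=0$ otherwise. Expanding each clause by means of $\mathbf 1[r_c=p]=\mathbf 1[r_c\le p]-\mathbf 1[r_c\le p-1]$, we compute polynomially bounded integers $\phi_\tau$ such that
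$$\Phi(r)=\sum_\tau\phi_\tau x_\tau(r).$$
Let $\Lambda$ be the least integer exceeding the number of clauses and every $|\phi_\tau|$.

Fix $w$ with $0\le w<K\ell$, and build one block with parameters $\ell$ and $w$. For each nonempty $\tau$, add a reader $s_\tau$ who lists the main schools appearing in $\tau$. Her priority at such a school $c$ is the least $p$ with $(c,p)\in\tau$. Set $q(s_\tau,o)=\Lambda+\phi_\tau>0$, and let all other qualities be $0$.

In a stable assignment with main cutoffs $r$, the reader $s_\tau$ can be at $o$ only if $x_\tau(r)=1$. Exactly $\|r\|$ pairs $(c,p)$ satisfy $r_c\le p$. The total quality is therefore at most
$$\Lambda\,\psi(\|r\|)+\Phi(r)-\phi_\emptyset,\qquad\text{where }\psi(x)=\sum_{i=1}^{3j}\binom xi.\tag{5}$$

Every $r$ with $\|r\|=w$ attains (5). To see this, place $s_\tau$ at $o$ if $x_\tau(r)=1$. Otherwise place her at the first listed school $c$ where $r_c$ exceeds her priority number. Lemma 1(b) completes this to a stable assignment.

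By Lemma 1(a), every stable assignment has $\|r\|\le w$. The function $\psi$ is integer-valued and strictly increasing, and $0\le\Phi<\Lambda$. Hence
$$\mathrm{OPT}=\Lambda\,\psi(w)-\phi_\emptyset+\max_{\|r\|=w}\Phi(r).$$

Solving this problem for each $w$, and evaluating $\Phi$ at the single vector of tightness $K\ell$, solves Max-3-SAT. Each problem has polynomially many students and $\ell+2=jN/\beta+O(1)$ schools. Since $\gamma=2^{\beta/j}$, a base of $\gamma-\varepsilon$ would contradict the hypothesis. □

### C.3 Proof of Proposition 3

For a finite set $V$ and $t\ge2$, let $\Pi(V,t)$ be the convex hull of the points
$$\big(\mathbf 1[r^u=x,\ r^v=y]\big)_{u<v,\ x,y\in V},\qquad r=(r^1,\dots,r^t)\in V^t.$$

**Lemma 5.** *If $|V|=Q\ge2$, then $\Pi(V,t)$ has extension complexity at least $(Q/2)^t$.*

*Proof.* For a tuple $Y=(Y^1,\dots,Y^t)$ of subsets of $V$, let $e(r,Y)$ be the number of $u$ with $r^u\notin Y^u$. For fixed $Y$, the quantity $(e(r,Y)-1)^2$ is an affine function of the point associated with $r$. This function is nonnegative on $\Pi(V,t)$.

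By the factorization theorem of Yannakakis (1991), an extension with $F$ inequalities expresses the matrix of these values as a sum of at most $F$ nonnegative matrices of rank one. Call a product set $\mathcal X\times\mathcal Y$ **valid** if it contains no pair with $e=1$. The supports of the rank-one matrices are valid sets, and they cover the $(Q2^{Q-1})^t$ pairs with $e=0$. It remains to show that a valid set contains at most $2^{Qt}$ such pairs.

We use induction on $t$, the case $t=0$ being trivial. For $Z\subseteq V$, define
$$\mathcal X_Z=\{r':(r',x)\in\mathcal X\text{ for some }x\in Z\},$$
$$\mathcal Y_Z=\{Y':(Y',W)\in\mathcal Y\text{ for some }W\supseteq Z\}.$$
Each $\mathcal X_Z\times\mathcal Y_Z$ is valid, because $x\in Z\subseteq W$ contributes nothing to $e$.

Fix a pair $(r',Y')$ of length $t-1$ with $e(r',Y')=0$. Let $E=\{x:(r',x)\in\mathcal X\}$ and $\mathcal W=\{W:(Y',W)\in\mathcal Y\}$. Validity gives $E\subseteq W$ for every $W\in\mathcal W$. The map
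$$(x,W)\mapsto Z=(W\setminus E)\cup\{x\}$$
is therefore injective on $E\times\mathcal W$. Each such $Z$ satisfies $x\in Z\subseteq W$, so $(r',Y')\in\mathcal X_Z\times\mathcal Y_Z$.

Summing over $(r',Y')$, the number of pairs with $e=0$ in $\mathcal X\times\mathcal Y$ is at most the sum of the corresponding numbers for the $2^Q$ sets $\mathcal X_Z\times\mathcal Y_Z$. By induction, it is at most $2^{Qt}$. □

We now prove the proposition. Let $V$ be the set of balanced vectors for $J=K+1$, and let $w$ be their tightness. By (1), we can fix $\ell$ with $|V|/2\ge(K+1-\varepsilon)^{\ell+2}$. Create $t\ge2$ blocks with parameters $\ell$ and $w$.

For each pair of blocks $u<v$ and each $x,y\in V$, add a reader $s(u,v,x,y)$. She lists each main school $c$ of block $u$ with $x_c\le K$, and has priority $x_c$ there. She lists the schools of block $v$ in the same way according to $y$. Lists have bounded length, $m=t(\ell+1)+1$, and $n=O(t^2)$.

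Consider a stable assignment whose blocks have cutoff vectors $r^1,\dots,r^t$. If $s(u,v,x,y)$ is at $o$, then $r^u\le x$ coordinatewise. Since $\|r^u\|\le w=\|x\|$, this forces $r^u=x$. Likewise $r^v=y$. For each pair $u<v$, at most one of its readers is therefore at $o$. Requiring exactly one for every pair defines a face of the stable polytope.

Project this face onto the coordinates (reader, $o$). By the preceding paragraph, each of its vertices maps to one of the points defining $\Pi(V,t)$.

Conversely, take $r\in V^t$, and place the readers $s(u,v,r^u,r^v)$ at $o$. Distinct vectors of equal tightness are incomparable, so every other reader lists a school $c$ where $r_c$ exceeds her priority number. Place her at the first such school. Lemma 1(b) completes this to a stable assignment on the face.

The projection is thus $\Pi(V,t)$. Taking faces and projections does not increase extension complexity. Since $m\le t(\ell+2)$, Lemma 5 gives the lower bound $(|V|/2)^t\ge(K+1-\varepsilon)^m$. □

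### C.4 Proof of Proposition 4

Call an assignment **envy-free** if no student prefers a school that holds a student of strictly worse priority. Every stable assignment is envy-free.

An assignment is envy-free if and only if, for some $r\in[K]^C$, it places every student at a school admissible at $r$. For sufficiency, suppose that $s$ prefers $c$ and that $s'$ is at $c$. Then $\rho_{s'c}\le r_c\le\rho_{sc}$. For necessity, let $r_c$ be the largest priority number at $c$, or $1$ if $c$ is empty.

Let $\mathrm{rank}(s,c)\in[m]$ be the position of $c$ in $P_s$, and define
$$q'(s,c)=nm\,q(s,c)-\mathrm{rank}(s,c).$$
For each $r\in[K]^C$, maximize total $q'$ over assignments to admissible schools, without requiring any school to be full. This is a minimum-cost flow problem. Let $\mu$ be the best assignment found.

Then $\mu$ maximizes total $q'$ over envy-free assignments. Total ranks differ by less than $nm$, so $\mu$ also maximizes total $q$ over them. It remains to show that $\mu$ is stable.

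If it is not, some student prefers a school $c$ with an empty seat. Among the students who prefer $c$, move one with the best priority to $c$. The assignment remains envy-free. By alignment, her match quality does not fall, and her rank strictly improves. Total $q'$ therefore increases, a contradiction. □

### C.5 Proof of Proposition 5

Take $J=K$. Part (a) follows directly from Lemma 4 and (4).

For part (b), let $\kappa_0$ be the number of seats in the base problem outside $o$. If $n_0<\kappa_0$, the formula is unsatisfiable by Lemma 4(a), so assume $n_0\ge\kappa_0$.

Put $H=\lceil L_0n_0/\eta\rceil$. Add a school $a$ with $H+n_0-\kappa_0$ seats and a school $b$ with $H$ seats. Append $a$ to the list of every base student, with priority $1$. Add

- $H$ students of type A, with list $(a,b)$, priority $2$ at $a$, and priority $1$ elsewhere;
- $H$ students of type B, with list $(b,a)$, priority $1$ at $a$, and priority $2$ elsewhere.

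Base students keep their class at $b$, so all schools other than $a$ have the same priorities.

Suppose the formula is satisfiable. Take the assignment of Lemma 4(a), and move its $n_0-\kappa_0$ students at $o$ to $a$. Give all new students their first choice. This assignment is stable. At least $2H\ge(1-\eta)n$ students receive their first choice, and the total rank is at most $n+L_0n_0\le(1+\eta)n$.

Suppose the formula is unsatisfiable, and let $\mu$ be stable. Deleting the new students and moving the base students at $a$ to $o$ gives a stable assignment of the base problem. By Lemma 4(b), $z$ is not full. Hence more than $n_0-\kappa_0$ base students are at $a$ or $o$ under $\mu$.

We first show that no type A student is at $a$. Otherwise $\rho_a(\mu)\ge2$, so no base student and no type B student is at $o$. At most $2H-1$ seats at $a$ and $b$ then remain for the $2H$ new students, and some type A student is at $o$. Stability requires $\rho_b(\mu)=1$. This means that $b$ holds all $H$ type A students, a contradiction.

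Next, no type B student is at $b$. Otherwise $\rho_b(\mu)\ge2$, so all $H$ type A students would also be at $b$, exceeding its capacity.

Only the $n_0\le\eta n$ base students can therefore receive their first choice. Together with (4), this proves part (b). □
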